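# A one-potential proof of the convergence of MARINA for cocoercive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medyakov, Molodtsov and Beznosikov showed that each epoch of the compressed distributed method MARINA halves the expected squared residual of a cocoercive, strongly monotone variational inequality. Their proof bounds the search direction and its accumulated error in two separate lemmas. This note replaces both lemmas with a single one-step inequality: a weighted sum of two squares does not increase in expectation. The argument is self-contained. It gives the theorem with its original assumptions and constants, and it also allows larger steps and shorter epochs.

## 1 Introduction

An unconstrained variational inequality with operator $F:\mathbb R^d\to\mathbb R^d$ is the problem

$$\text{find } z^*\in\mathbb R^d \text{ with } F(z^*)=0. \tag{1}$$

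Two special cases account for much of its use in machine learning.

**Example 1.** If $f$ is convex and differentiable, the zeros of $F=\nabla f$ are the minimizers of $f$.

**Example 2.** If $h(x,y)$ is convex-concave and differentiable, the zeros of $F=(\nabla_xh,-\nabla_yh)$ are the saddle points of $h$.

When the data are spread over $n$ devices, the operator is an average

$$F(z)=\frac1n\sum_{i=1}^nF_i(z), \tag{2}$$

and only device $i$ can evaluate $F_i$. Sending these values to a server is expensive, so the messages are compressed. Medyakov et al. [2024, Theorem 1] proved that a version of MARINA solves (1)–(2) at a linear rate despite the compression. The aim here is a simpler proof of that theorem.

## 2 Literature review

### 2.1 Methods with compression

QSGD [Alistarh et al., 2017] compresses gradients directly. MARINA [Gorbunov et al., 2021] compresses differences of consecutive gradients and adds them to a running estimate, following the recursion of SARAH [Nguyen et al., 2017]. Two facts used below go back to the SARAH paper. The error of the estimate has orthogonal increments, and expanding the squared norm of the estimate produces an inner product to which cocoercivity applies.

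For the related minimization method PAGE, Condat and Richtárik [2025] put the squared estimate and its squared error in one Lyapunov function, and use this inner product to cancel the variance. The same cancellation is used here. Their weights are constant, and their contraction comes from the objective gap and from random restarts. Neither is available within an epoch for problem (1).

### 2.2 Methods for solving variational inequalities

Methods with unbiased estimates were analyzed under cocoercivity by Loizou et al. [2021] and Beznosikov et al. [2023]. The closest works to this note are those of Beznosikov and Gasnikov [2023] on SARAH and Medyakov et al. [2024] on MARINA. Both prove geometric decay of the estimate, separately bound its error by a sum of squared increments, and then combine the two bounds. I know of no other route to the theorem in the literature.

A linearly growing weight on a squared gradient norm is a known device for gradient descent; see Diakonikolas and Wang [2021, Lemma 2.1], and Taylor and Bach [2019] for related potentials. Cai et al. [2023] analyze a Halpern method for cocoercive problems with a time-dependent potential that includes the estimation error. The contribution of this note is to put such a weight on the MARINA estimate, after which the squared error is the only other term needed.

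## 3 Main results

- **One inequality.** The theorem follows from the fact that $(1+\gamma\mu k)\|g^k\|^2+4\|g^k-F(z^k)\|^2$ does not increase in expectation, where $g^k$ is the running estimate of $F(z^k)$.
- **Full strength.** The method, the assumptions, the last-iterate criterion and the factor $1/2$ are those of Medyakov et al. [2024], and their parameters are covered.
- **Wider parameter range.** The proof applies to every step $\gamma\le 1/(\ell(1+5\alpha/n))$ and every epoch length $K\ge 3/(\gamma\mu)$.

## 4 Setting

Consider problem (1)–(2) with constants $\ell,\mu>0$ and $\alpha\ge0$.

**Assumption 1 (Cocoercivity).** For every $i$ and all $u,v\in\mathbb R^d$,

$$\|F_i(u)-F_i(v)\|^2\le\ell\,\langle F_i(u)-F_i(v),u-v\rangle .$$

**Assumption 2 (Strong monotonicity).** For all $u,v\in\mathbb R^d$,

$$\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2 .$$

Only the average $F$ has to be strongly monotone. Assumption 1 makes $F$ Lipschitz with constant $\ell$, so $\mu\le\ell$.

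**Assumption 3 (Unbiased compression).** The random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ satisfies

$$\mathbb E\,\mathcal C(u)=u,\qquad \mathbb E\|\mathcal C(u)-u\|^2\le\alpha\|u\|^2\qquad\text{for all }u\in\mathbb R^d .$$

As usual, each call to $\mathcal C$ uses fresh, independent randomness. Medyakov et al. [2024] use this convention when they drop the cross terms between devices in their Lemma 1. Remark 2 shows that their theorem can fail without it.

**Assumption 4.** Sending a compressed vector costs a fraction $\delta\in(0,1]$ of sending a full one.

This last assumption is used only to count communication.

## 5 Method and convergence analysis

Algorithm 1 is the method of Medyakov et al. [2024], with the device updates and the server's averaging written as one formula.

> **Algorithm 1. MARINA with epochs of fixed length**
>
> **Input:** step $\gamma>0$, integers $K,S\ge1$, point $\tilde z^0\in\mathbb R^d$.
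>
> For $s=1,\dots,S$:
>
> 1. Set $z^0=\tilde z^{s-1}$, $\;g^0=F(z^0)$, $\;z^1=z^0-\gamma g^0$.
> 2. For $k=1,\dots,K-1$, set
> $$g^k=g^{k-1}+\frac1n\sum_{i=1}^n\mathcal C\big(F_i(z^k)-F_i(z^{k-1})\big),\qquad z^{k+1}=z^k-\gamma g^k .$$
> 3. Set $\tilde z^s=z^K$.

Fix an epoch. For the analysis only, define $g^K$ by the formula in step 2. For $0\le k\le K$ put

$$e^k=g^k-F(z^k),\qquad \Phi^k=(1+\gamma\mu k)\|g^k\|^2+4\|e^k\|^2 .$$

The potential starts at $\|F(z^0)\|^2$, and once its first weight has reached $4$ it dominates $2\|F(z^k)\|^2$. So it suffices to show that it does not increase.

**Lemma 1.** *Under Assumptions 1–3, if $\gamma\ell(1+5\alpha/n)\le1$, then $\mathbb E\,\Phi^{k+1}\le\mathbb E\,\Phi^k$ for $0\le k<K$.*

*Proof.* Let $\mathbb E_k$ denote expectation given the history up to and including $g^k$. This history also determines $z^{k+1}=z^k-\gamma g^k$. Write

$$\Delta_i=F_i(z^{k+1})-F_i(z^k),\qquad \Delta=\frac1n\sum_{i=1}^n\Delta_i,\qquad \xi=\frac1n\sum_{i=1}^n\big(\mathcal C(\Delta_i)-\Delta_i\big).$$

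Then $g^{k+1}=g^k+\Delta+\xi$ and $e^{k+1}=e^k+\xi$. Given the history, the summands of $\xi$ are independent and have mean zero.

Let $p=-\langle\Delta,g^k\rangle=\frac1\gamma\langle\Delta,z^{k+1}-z^k\rangle$. Assumption 2, Assumption 1 with Jensen's inequality, and Assumption 3 give, in that order,

$$0\le\gamma\mu\|g^k\|^2\le p,\qquad \|\Delta\|^2\le\frac1n\sum_{i=1}^n\|\Delta_i\|^2\le\gamma\ell p,\qquad \mathbb E_k\|\xi\|^2\le\frac{\alpha}{n^2}\sum_{i=1}^n\|\Delta_i\|^2\le\frac\alpha n\gamma\ell p. \tag{3}$$

Let $w=1+\gamma\mu(k+1)$. Using first $\mathbb E_k\xi=0$, and then (3) together with $w\ge1$,

$$\begin{aligned}
\mathbb E_k\Phi^{k+1}
&=w\|g^k+\Delta\|^2+4\|e^k\|^2+(w+4)\,\mathbb E_k\|\xi\|^2\\
&=\Phi^k+\gamma\mu\|g^k\|^2-2wp+w\|\Delta\|^2+(w+4)\,\mathbb E_k\|\xi\|^2\\
&\le\Phi^k+wp\Big(1-2+\gamma\ell+\frac{5\alpha}{n}\gamma\ell\Big)\;\le\;\Phi^k .
\end{aligned}$$

Taking expectations completes the proof. $\square$

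The theorem now follows by comparing the two ends of the epoch.

**Theorem 1.** *Under Assumptions 1–3, suppose that $\gamma\ell(1+5\alpha/n)\le1$ and $\gamma\mu K\ge3$. Then every epoch of Algorithm 1 satisfies*

$$\mathbb E\|F(\tilde z^s)\|^2\le\frac12\,\mathbb E\|F(\tilde z^{s-1})\|^2 .$$

*In particular, this holds for the parameters of Medyakov et al. [2024, Theorem 1],*

$$\gamma=\frac1{8\ell(1+\alpha/n)},\qquad K=\frac{30\,\ell(1+\alpha/n)}{\mu}. \tag{4}$$

*Proof.* Since $F(z^K)=g^K-e^K$ and $1+\gamma\mu K\ge4$, Lemma 1 gives

$$2\,\mathbb E\|F(z^K)\|^2\le4\,\mathbb E\|g^K\|^2+4\,\mathbb E\|e^K\|^2\le\mathbb E\,\Phi^K\le\mathbb E\,\Phi^0=\mathbb E\|F(z^0)\|^2 .$$

The parameters (4) satisfy $\gamma\ell(1+5\alpha/n)\le5/8$ and $\gamma\mu K=15/4$. $\square$

If $K$ in (4) is not an integer, it may be rounded either way, because $\gamma\mu\le1/8$. The original communication bound follows as well.

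**Corollary 1.1.** *Under Assumptions 1–4, run Algorithm 1 either with the parameters (4) or with*

$$\gamma=\frac1{\ell(1+5\alpha/n)},\qquad K=\Big\lceil\frac{3\ell(1+5\alpha/n)}{\mu}\Big\rceil .$$

*Let $0<\varepsilon^2\le\frac12\|F(\tilde z^0)\|^2$. To reach $\mathbb E\|F(\tilde z^S)\|^2\le\varepsilon^2$, it suffices for each device to send the equivalent of*

$$\mathcal O\left(\Big[1+\delta\,\frac\ell\mu\Big(1+\frac\alpha n\Big)\Big]\log_2\frac{\|F(\tilde z^0)\|^2}{\varepsilon^2}\right)$$

*full vectors.*

*Proof.* By Theorem 1, $S=\lceil\log_2(\|F(\tilde z^0)\|^2/\varepsilon^2)\rceil$ epochs suffice. In each epoch a device sends one full vector and $K-1$ compressed ones. For both parameter choices, $K-1\le30\ell(1+\alpha/n)/\mu$. $\square$

**Remark 1 (What has been removed).** The proof of Medyakov et al. [2024] expands $\|g^k\|^2$ twice, with two different splittings of the inner product, and expands $\|e^k\|^2$ into six terms. It then unrolls three recursions, for the estimate, its error and its increments, and finishes by evaluating an exponential. The proof above has one expansion and one monotone sequence. It needs neither a separate bound on the accumulated error nor geometric decay of $\mathbb E\|g^k\|^2$. An epoch only has to gain a constant factor, and a linearly growing weight achieves that.

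**Remark 2 (The independence convention).** If the devices share their randomness, the conclusion can fail for the parameters (4). Take $d=1$, $F_i(z)=z$, $\ell=\mu=1$, $\alpha=n$ and $z^0=1$, so that $\gamma=1/16$ and $K=60$. At step $k$ let every device use $\mathcal C(u)=\eta_ku$, where the $\eta_k$ are independent with mean $1$ and variance $n$. Then $g^k=(1-\gamma\eta_k)g^{k-1}$, and

$$\mathbb E[z^K\mid\eta_1]=1-\gamma-\gamma(1-\gamma\eta_1)\sum_{j=0}^{K-2}(1-\gamma)^j .$$

This is affine in $\eta_1$ with slope at least $\gamma^2$. Hence $\mathbb E|F(z^K)|^2\ge\gamma^4n$, which exceeds $1/2$ when $n>2^{15}$.
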